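\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{Optimal Sample Complexity of Policy Optimization for the Finite-Horizon Kalman Filter with Unknown Noise Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many output trajectories are needed to learn a finite-horizon Kalman filter with known model matrices and unknown time-varying noise covariances. Li and Ni reached excess cost $\epsilon$ with $O(\epsilon^{-2}\ln(1/\delta))$ trajectories, for observable systems with an invertible state matrix. Firstly, we replace their nonconvex problem by a convex quadratic one with the same minimizers. Secondly, we prove that gradient descent on its sample version converges linearly and needs $O(\epsilon^{-1}\ln(1/\delta))$ trajectories, with explicit constants and without observability, invertibility or stability. Thirdly, we prove matching lower bounds. They give the exact leading constant of the sample complexity at every instance with positive definite noise covariances. For uniformly bounded covariances, they also give the minimax excess cost $\Theta((M+\ln(1/\delta))/L)$ at horizon $M$, as soon as the number $L$ of trajectories exceeds a multiple of $\ln(M/\delta)$.
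\end{abstract}

\section{Introduction}

The gains of the Kalman filter (KF) are computed from noise covariance matrices, which are seldom available in applications. Adaptive filtering recovers the missing information from the outputs \cite{Mehra,Odelson}, and its classical guarantees are asymptotic.

Finite-sample guarantees have come from policy optimization, following the analysis of policy gradient methods for the linear-quadratic regulator \cite{Fazel,Hambly}. The work \cite{Zhang} learns the steady-state KF by a zeroth-order method. For known model matrices and bounded noise, \cite{Talebi} learns the steady-state gain by stochastic gradient descent (SGD). The work \cite{Belabbas} proves convergence of the exact gradient flow when the pair $(CA,A)$ is observable, \cite{Simpson} studies the consistency of local solutions in the identification of a constant gain, and \cite{Ye} bounds the regret of online filtering. In all of these works the covariances are constant in time.

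For time-varying covariances on a finite horizon $M$, the best guarantee we know is Theorem 4 of Li and Ni \cite{LN}. It assumes that $(C,A)$ is observable, that $A$ is invertible and that the noise covariances are positive definite. It states that SGD on a prediction cost $f$ converges linearly down to excess cost $\epsilon$, with probability $1-\delta$, from $L=O(\epsilon^{-2}\ln(1/\delta))$ trajectories. Its step size is exponentially small in $M$, and no lower bound is given. Whether the gain can be learned for singular $A$ is left open in \cite[Section 2.4]{LN}.

We keep the data, the class of filters and the performance measure $f$ of \cite{LN}, and change the function on which gradient descent (GD) is run. With $N$ states and $m$ outputs, the results are the following.
\begin{itemize}
\item GD converges linearly from every initial gain. With probability $1-\delta$, its limit satisfies
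\[
f(\hat\K)-f(\K^*)\le\bigg(\frac{\sqrt{\cV}+\sqrt{2\lambda u}}{\sqrt L-5\sqrt{m(M+N)}-5\sqrt{2u}}\bigg)^2,\qquad u=\ln\frac4\delta,
\]
whenever the denominator is positive (Theorem \ref{th:main}). The constants $\cV$ and $\lambda$ are given in \eqref{eq:V}. The system may be unobservable or unstable, and $A$ and the process noise covariances may be singular.
\item If the covariances are uniformly bounded above and below, a windowed version has the same leading term when $L$ is large only compared with $\ln(M/\delta)$ (Theorem \ref{th:long}). Its excess cost $O((M+\ln(1/\delta))/L)$ is minimax optimal (Theorem \ref{th:minimax}).
\item The local minimax sample complexity is $(1+o(1))q_\delta/\epsilon$, where $q_\delta$ is a quantile of an explicit Gaussian quadratic form. It is attained by $\hat\K$ if $m=1$, and after one projection step in general (Theorem \ref{th:exact}). Minimizing the empirical cost of \cite{LN} can miss this constant by an arbitrarily large factor.
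\item The outputs determine the whole Kalman gain if and only if $(C,A)$ is observable and $A$ is invertible (Theorem \ref{th:id}). This answers the question of \cite{LN}.
\end{itemize}

Section 2 introduces the convex problem and relates it to $f$. Section 3 analyzes the GD method, and Section 4 proves the lower bounds. Section 5 discusses related work, and Section 6 gives an example.

\textit{Notation.} We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or of a tuple of matrices. The pseudoinverse of $B$ is $B^+$, and its smallest nonzero singular value is $\sigma^+_{\min}(B)$. The space of symmetric $n\times n$ matrices is $\mathbb{S}^n$, and $\T=\{0,\dots,M-1\}$.

\section{Problem formulation}

\subsection{Kalman filter}

Consider the system
\[
x_{t+1}=Ax_t+\omega_t,\qquad y_t=Cx_t+v_t,\qquad x_t\in\R^N,\ y_t\in\R^m,
\]
where $x_0\sim\mathcal N(\bar x_0,P_0)$, $\omega_t\sim\mathcal N(0,Q_t)$ and $v_t\sim\mathcal N(0,R_t)$ are independent. Only $A$, $C$ and $\bar x_0$ are known. After subtracting $A^t\bar x_0$ from $x_t$, we may take $\bar x_0=0$. The following assumption is in force throughout.

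\begin{assumption}
The matrices $R_t$ are positive definite, and $CA\ne0$.
\end{assumption}

The second condition only excludes the case in which the cost below vanishes identically. Gains $K_t\in\R^{N\times m}$ define the filter
\begin{equation}\label{eq:filter}
\hat x_0=0,\qquad \hat\nu_t=y_{t+1}-CA\hat x_t,\qquad \hat x_{t+1}=A\hat x_t+K_t\hat\nu_t .
\end{equation}
The Kalman gains are given by $P_0^*=P_0$ and
\begin{equation}\label{eq:ric}
\begin{aligned}
S_t&=AP_t^*A^T+Q_t,& H_t&=CS_tC^T+R_{t+1},\\
K_t^*&=S_tC^TH_t^{-1},& P_{t+1}^*&=S_t-S_tC^TH_t^{-1}CS_t .
\end{aligned}
\end{equation}
For these gains we write $\hat x_t^*$ and $\nu_t$ in \eqref{eq:filter}. The innovations $\nu_t\sim\mathcal N(0,H_t)$ are independent, and $x_t-\hat x_t^*$ is uncorrelated with $\nu_0,\dots,\nu_{t-1}$ \cite{Kailath}. Put $A_t^*=A-K_t^*CA$ and $\Phi_{i,j}=A^*_{i-1}\cdots A_j^*$, with $\Phi_{j,j}=I$. Let $O$ be the matrix with block rows $CA,\dots,CA^N$, and let $\Sigma=O^TO$.

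\medskip\noindent\textbf{Problem 1.} Minimize, over $\K=(K_0,\dots,K_{M-1})$,
\[
f(\K)=\sum_{t=1}^M\E\|O(x_t-\hat x_t)\|^2 .
\]

This is the cost of \cite{LN}. As there, the data are $L$ independent copies $\mathbf y(1),\dots,\mathbf y(L)$ of
\[
\mathbf y=(y_1^T,\dots,y_{M+N}^T)^T\in\R^D,\qquad D=m(M+N).
\]

Let $r$ be the rank of $O$. Let $V\in\R^{N\times r}$ have orthonormal columns spanning $(\ker O)^\perp$, and put $\Pi=VV^T$. By the Cayley--Hamilton theorem, $\ker O$ is $A$-invariant. Hence
\begin{equation}\label{eq:Pi}
CA=CA\Pi,\qquad \Pi(A-KCA)=\Pi(A-KCA)\Pi\quad\text{for every }K.
\end{equation}

\subsection{Optimization formulation}

Split $\R^D$ into blocks of size $m$, numbered $0,\dots,M+N-1$, so that block $i$ of $\mathbf y$ is $y_{i+1}$. Let $E_t\in\R^{D\times m}$ have $I_m$ in block $t$ and zeros elsewhere. Let $\cO_t\in\R^{D\times N}$ have block $i$ equal to $CA^{i-t}$ for $i>t$, and zero for $i\le t$. Extend every $\K$ by $K_t=K_t^*$ for $t\ge M$. Unrolling \eqref{eq:filter} and stacking the $\hat\nu_t$ gives
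\begin{equation}\label{eq:T}
\mathbf y=T(\K)\hat\nu,\qquad T(\K)=I+\sum_{t}\cO_tK_tE_t^T .
\end{equation}
Thus the inverse of the filter is affine in the gains. The covariance of $\mathbf y$ is $\Gamma=FF^T$, where $F=T(\K^*)\mathbf H^{1/2}$ and $\mathbf H=\mathrm{diag}(H_0,\dots,H_{M+N-1})$.

\medskip\noindent\textbf{Problem 2.} Minimize the convex quadratic function
\[
g(\K)=\sum_{t\in\T}\tr\big((E_t+\cO_tK_t)^T\Gamma^{-1}(E_t+\cO_tK_t)\big).
\]

For $t\in\T$, define
\[
\Omega_t=\cO_t^T\Gamma^{-1}\cO_t,\qquad \Sigma_t=\sum_{i=t+1}^M\Phi_{i,t+1}^T\Sigma\,\Phi_{i,t+1}.
\]
Both matrices have kernel $\ker O$, by \eqref{eq:Pi} and because $\cO_t$ contains $O$ and $\Sigma_t\succeq\Sigma$. Put
\[
G_t=(V^T\Omega_tV)^{1/2}V^T,\qquad U_t=F^{-1}\cO_tG_t^+,\qquad \Lambda_t=(G_t^+)^T\Sigma_tG_t^+ .
\]
Then $G_t^TG_t=\Omega_t$, $G_t^+G_t=\Pi$, $G_t^T\Lambda_tG_t=\Sigma_t$, $U_t^TU_t=I_r$ and $U_tG_t=F^{-1}\cO_t$. Since $F$ is block lower triangular, $U_t$ vanishes in blocks $0,\dots,t$. The constants in our bounds are
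\begin{equation}\label{eq:V}
\cV=m\sum_{t\in\T}\tr\Lambda_t=m\sum_{t\in\T}\tr(\Sigma_t\Omega_t^+),\qquad \lambda=\max_{t\in\T}\|\Lambda_t\| .
\end{equation}
Clearly $\cV\le mrM\lambda$. The next lemma bounds $\lambda$ without any stability or conditioning assumption. Let $\Xi_i$ be the conditional covariance of $(y_{i+1},\dots,y_{i+N})$ given $y_1,\dots,y_i$.

\begin{lemma}\label{le:struct}
Let $t\in\T$.
\begin{itemize}
\item[(a)] For $i>t$, block $i$ of $F^{-1}\cO_t$ is $H_i^{-1/2}CA\Phi_{i,t+1}$.
\item[(b)] $\lambda\le N\max_{1\le i\le M}\|\Xi_i\|$.
\item[(c)] If $Q_{t+1}\succeq qI$ with $q>0$, then $\|\Omega_t\|\le\|A\|^2/q$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $z\in\R^N$. For $i>t$ put $z_i=\Phi_{i,t+1}z$ and $o_i=CAz_i$, and put $o_i=0$ for $i\le t$. From $z_{i+1}=Az_i-K_i^*o_i$ we get
\begin{equation}\label{eq:unroll}
CA^{j+1}z_i=o_{i+j}+\sum_{l=0}^{j-1}CA^{j-l}K^*_{i+l}o_{i+l},\qquad i>t,\ j\ge0 .
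\end{equation}
For $i=t+1$ this reads $\cO_tz=T(\K^*)o$. This proves (a), and shows that $z^T\Omega_tz=\sum_{i<M+N}\|H_i^{-1/2}o_i\|^2$.

For $t<i\le M$, let $F_{[i]}$ be the principal submatrix of $F$ on blocks $i,\dots,i+N-1$. Then $\Xi_i=F_{[i]}F_{[i]}^T$. By \eqref{eq:unroll}, $Oz_i$ is $F_{[i]}$ applied to the vector $(H_{i+j}^{-1/2}o_{i+j})_{0\le j<N}$. Therefore
\[
z^T\Sigma_tz=\sum_{i=t+1}^M\|Oz_i\|^2\le\sum_{i=t+1}^M\|\Xi_i\|\sum_{j=0}^{N-1}\|H_{i+j}^{-1/2}o_{i+j}\|^2\le N\max_i\|\Xi_i\|\;z^T\Omega_tz,
\]
which is (b). For (c), let $\cO'$ be the matrix through which $\omega_{t+1}$ enters $\mathbf y$. Then $\cO_t=\cO'A$ and $\Gamma\succeq q\,\cO'\cO'^T$, so $\|\Gamma^{-1/2}\cO'\|^2\le1/q$.
\end{proof}

\subsection{The equivalence between Problem 1 and Problem 2}

We measure the error of $\K$ by the tuple $X(\K)$ with components
\[
X_t(\K)=G_t(K_t-K_t^*)H_t^{1/2}\in\R^{r\times m},\qquad t\in\T.
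\]
For any tuple $X$ of this shape, put
\[
\|X\|_\Lambda^2=\sum_{t\in\T}\tr(X_t^T\Lambda_tX_t),\qquad \Delta(X)=\sum_{t\in\T}U_tX_tE_t^T .
\]
Then $\|X\|_\Lambda\le\sqrt\lambda\|X\|_F$ and $\|\Delta(X)\|\le\|\Delta(X)\|_F=\|X\|_F$. Since $E_t+\cO_tK_t^*=FE_tH_t^{-1/2}$, we have
\begin{equation}\label{eq:white}
F^{-1}(E_t+\cO_tK_t)H_t^{1/2}=E_t+U_tX_t(\K).
\end{equation}

\begin{theorem}\label{th:equiv}
For every $\K$, with $X=X(\K)$,
\begin{gather}
f(\K)-f(\K^*)\ge\sum_{t\in\T}\|O(K_t-K_t^*)H_t^{1/2}\|_F^2,\label{eq:low}\\
\frac{\|X\|_\Lambda}{1+\|\Delta(X)\|}\le\sqrt{f(\K)-f(\K^*)}\le\frac{\|X\|_\Lambda}{1-\|\Delta(X)\|},\label{eq:sand}
\end{gather}
where the last inequality requires $\|\Delta(X)\|<1$. The minimizers of both problems are the gains with $\Pi K_t=\Pi K_t^*$ for all $t\in\T$.
\end{theorem}

\begin{proof}
Let $d_t=\hat x_t-\hat x_t^*$ and $\delta K_t=K_t-K_t^*$. As $\hat\nu_t=\nu_t-CAd_t$, the recursion for $d_t$ can be written in two ways:
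\[
d_{t+1}=(A-K_tCA)d_t+\delta K_t\nu_t=A_t^*d_t+\delta K_t\hat\nu_t,\qquad d_0=0 .
\]
The vector $d_t$ is linear in $\nu_0,\dots,\nu_{t-1}$, so it is uncorrelated with $x_t-\hat x_t^*$ and with $\nu_t$. Hence $f(\K)-f(\K^*)=\sum_{t=1}^M\E\|Od_t\|^2$, and the first form of the recursion gives \eqref{eq:low}.

By the second form, $(Od_1,\dots,Od_M)=\mathcal B\,\mathbf H^{-1/2}\hat\nu$. Here block $(i,t)$ of $\mathcal B$ is $O\Phi_{i,t+1}\delta K_tH_t^{1/2}$ for $t<i$ and zero otherwise, so $\|\mathcal B\|_F=\|X\|_\Lambda$. By \eqref{eq:T} and \eqref{eq:white}, $F^{-1}\mathbf y=(I+\Delta(X))\mathbf H^{-1/2}\hat\nu$. The left side has identity covariance, and $\Delta(X)$ is strictly lower triangular. Therefore
\[
f(\K)-f(\K^*)=\|\mathcal B(I+\Delta(X))^{-1}\|_F^2,
\]
which gives \eqref{eq:sand}. Finally, \eqref{eq:white} and $U_t^TE_t=0$ give $g(\K)-g(\K^*)=\sum_t\|G_t\delta K_t\|_F^2$. So both excess costs vanish exactly when $X=0$.
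\end{proof}

\subsection{Discussion on observability and invertibility}

The matrix $O$ is the observability matrix of $(C,A)$ multiplied by $A$. So $\ker O=\{0\}$ exactly when $(C,A)$ is observable and $A$ is invertible. An example in \cite{Belabbas} shows that GD on the innovation loss may fail without this condition. The next theorem shows that no method can then recover the gain. Related non-uniqueness results for the covariances are given in \cite{Odelson,Kong}.

For $z\ne0$, put $S(z)=zz^T$ if $Cz\ne0$. Otherwise put $S(z)=zb^T+bz^T$, where $b$ is a fixed vector with $Cb\neq 0$. In both cases
\begin{equation}\label{eq:Sz}
S(z)\in\mathbb S^N,\qquad S(z)C^T=z\,c_z^T\quad\text{for some }c_z\ne0 .
\end{equation}

\begin{theorem}\label{th:id}
The law of $\mathbf y$ determines $\Pi K_t^*$ for all $t\in\T$. If $\ker O\ne\{0\}$ and $Q_t\succ0$, then an arbitrarily small change of $(Q_t,R_{t+1})$ changes $K_t^*$ and preserves the law of $(y_i)_{i\ge1}$.
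\end{theorem}

\begin{proof}
The first claim follows from Theorem \ref{th:equiv}, since $g$ is determined by $\Gamma$. Take $0\ne z\in\ker O$ and a small $\tau>0$. Add $\tau S(z)$ to $Q_t$ and subtract $\tau CS(z)C^T$ from $R_{t+1}$. The covariance of $y_{t+1}$ does not change. For $i,j\ge0$ not both zero, the covariance between $y_{t+1+i}$ and $y_{t+1+j}$ changes by $\tau CA^iS(z)(CA^j)^T$. This is zero in both cases of the definition of $S(z)$, because $CA^iz=0$ for $i\ge1$. Earlier outputs do not involve $\omega_t$ or $v_{t+1}$. Finally, $H_t$ is unchanged and $K_t^*$ changes by $\tau zc_z^TH_t^{-1}\ne0$.
\end{proof}

Making the same change at all times shows that $K_0^*$ is undetermined even for covariances known to be constant. The undetermined part of the gain does not affect $f$.

\section{GD method with sampled data}

In this section we state the algorithm, bound the error of its limit, and then derive its convergence rate and sample complexity.

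\subsection{Estimation of $\nabla g(\K)$}

Let $L\ge D$, and let $\hat\Gamma=\frac1L\sum_l\mathbf y(l)\mathbf y(l)^T$, which is almost surely invertible. Define $\hat g$ and $\hat\Omega_t$ by putting $\hat\Gamma$ in place of $\Gamma$. Then
\[
\nabla_t\hat g(\K)=2\cO_t^T\hat\Gamma^{-1}(E_t+\cO_tK_t)=2\hat\Omega_t(K_t-\hat K_t),\qquad \hat K_t:=-\hat\Omega_t^+\cO_t^T\hat\Gamma^{-1}E_t .
\]

\noindent\textbf{Algorithm 1.} Compute $\hat\Gamma$. From any $\K_0=(K_t^0)_{t\in\T}$, generate $\K_k=(K_t^k)_{t\in\T}$ by
\[
K_t^{k+1}=K_t^k-\frac{1}{2\|\hat\Omega_t\|}\nabla_t\hat g(\K_k),\qquad t\in\T .
\]

The step sizes are computed from the data. One may also compute the minimizer $\hat\K=(\hat K_t)_{t\in\T}$ directly.

Put $W=F^{-1}\hat\Gamma F^{-T}$ and $\hat X=X(\hat\K)$. Whatever the system, $W$ is the sample covariance of $L$ standard Gaussian vectors in $\R^D$. By \eqref{eq:white}, the equation $\nabla_t\hat g(\hat\K)=0$ becomes
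\begin{equation}\label{eq:normal}
U_t^TW^{-1}(E_t+U_t\hat X_t)=0,\quad\text{that is,}\quad \hat X_t=-(U_t^TW^{-1}U_t)^{-1}U_t^T(W^{-1}-I)E_t .
\end{equation}

\subsection{Error of the empirical minimizer}

For $u>0$, let
\[
\theta=\frac{\sqrt D+\sqrt{2u}}{\sqrt L},\qquad \gamma=\frac{1+\theta}{(1-\theta)^2},\qquad \mathcal E=\{(1-\theta)^2I\preceq W\preceq(1+\theta)^2I\}.
\]
We use three standard facts.
\begin{itemize}
\item[(F1)] If $\theta<1$, then $\PP(\mathcal E)\ge1-2e^{-u}$. A $D\times D$ matrix $\mathsf G$ with independent standard Gaussian entries has $\E\|\mathsf G\|\le2\sqrt D$ \cite[Section II]{DS}.
\item[(F2)] Let $LW=BB^T$ be the Cholesky factorization, with $B$ lower triangular. The entries of $B$ on and below the diagonal are independent, and those below it are standard Gaussian \cite[Theorem 3.2.14]{Muirhead}.
\item[(F3)] If $Z$ is standard Gaussian and $p$ is $\ell$-Lipschitz, then $\E e^{\mu p(Z)}\le\exp(\mu\E p(Z)+\mu^2\ell^2/2)$ for all real $\mu$ \cite[Theorem 5.5]{BLM}.
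\end{itemize}

The errors $\hat X_t$ at different times come from the same data and are dependent. The next lemma compares them jointly with independent Gaussian matrices.

\begin{lemma}\label{le:comp}
Let $\theta<1$, and let $p$ be a seminorm on tuples with $p(X)\le\ell\|X\|_F$. Let $Z$ be a tuple with independent standard Gaussian entries. Then
\[
\PP\Big(\mathcal E\cap\Big\{p(\hat X)>\frac{\gamma}{\sqrt L}\big(\E p(Z)+\ell\sqrt{2u}\big)\Big\}\Big)\le e^{-u}.
\]
\end{lemma}

\begin{proof}
Write the principal submatrix of $B$ on the blocks $i\ge t$ as
$\left(\begin{smallmatrix}B_{tt}&0\\ b_t&B_{>t}\end{smallmatrix}\right)$.
Let $\bar U_t$ consist of the blocks $i>t$ of $U_t$. The matrix $B^{-1}(E_t+U_t\hat X_t)$ is zero before block $t$, equals $B_{tt}^{-1}$ in block $t$, and equals $B_{>t}^{-1}(\bar U_t\hat X_t-b_tB_{tt}^{-1})$ after it. So \eqref{eq:normal} gives
\[
\hat X_t=J_tb_tB_{tt}^{-1},\qquad J_t=(B_{>t}^{-1}\bar U_t)^+B_{>t}^{-1}.
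\]
As $\bar U_t$ has orthonormal columns, $\|J_t\|\le\|B_{>t}\|\|B_{>t}^{-1}\|$. The matrices $B_{>t}^{-1}$ and $B_{tt}^{-1}$ are submatrices of $B^{-1}$. Hence on $\mathcal E$,
\[
\|J_t\|\|B_{tt}^{-1}\|\le\|B\|\|B^{-1}\|^2\le s:=\gamma/\sqrt L .
\]
Let $X_t'=\hat X_t$ if $\|J_t\|\|B_{tt}^{-1}\|\le s$, and $X_t'=0$ otherwise. Then $X'=\hat X$ on $\mathcal E$.

We now use a standard device for comparing a martingale with a Gaussian vector (see, for example, \cite{EL}). Take independent standard Gaussian vectors $n_t\in\R^{rm}$, $t\in\T$, independent of $B$. Let $\mathcal F_t$ be generated by all diagonal blocks of $B$ and by the $b_i$ and $n_i$ with $i>t$. The matrices $J_t$ and $B_{tt}$ are $\mathcal F_t$-measurable. By (F2), $b_t$ is standard Gaussian and independent of $\mathcal F_t$. So, given $\mathcal F_t$, the vector $\mathrm{vec}\,X_t'$ is centered Gaussian with a covariance $\mathsf C_t\preceq s^2I$. Define $Z_t^\pm$ by
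\[
s\,\mathrm{vec}\,Z_t^\pm=\mathrm{vec}\,X_t'\pm(s^2I-\mathsf C_t)^{1/2}n_t .
\]
Given $\mathcal F_t$, each of $Z_t^+$ and $Z_t^-$ is standard Gaussian, while $Z_i^\pm$ is $\mathcal F_t$-measurable for $i>t$. Hence each of the tuples $Z^+$ and $Z^-$ has the law of $Z$. Since $X'/s=(Z^++Z^-)/2$, convexity gives $\E e^{\mu p(X')/s}\le\E e^{\mu p(Z)}$ for $\mu>0$. Apply (F3) and Markov's inequality with $\mu=\sqrt{2u}/\ell$.
\end{proof}

\subsection{Convergence of the GD method}

Put
\[
\alpha=\min_{t\in\T}\frac{\sigma^+_{\min}(\hat\Omega_t)}{\|\hat\Omega_t\|}\in(0,1],\qquad
\rho_k=(1-\alpha)^k\Big(\sum_{t\in\T}\|\hat\Omega_t^{1/2}(K_t^0-\hat K_t)H_t^{1/2}\|_F^2\Big)^{1/2}.
\]

\begin{theorem}\label{th:main}
Let $\delta\in(0,1)$, $u=\ln(4/\delta)$ and $\theta<1/5$. With probability at least $1-\delta$, the following holds for all $\K_0$ and all $k$ with $5\theta+\rho_k<1$:
\begin{equation}\label{eq:main}
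f(\K_k)-f(\K^*)\le\bigg(\frac{(\sqrt{\cV}+\sqrt{2\lambda u})/\sqrt L+\sqrt\lambda\,\rho_k}{1-5\theta-\rho_k}\bigg)^2 .
\end{equation}
The bound with $\rho_k=0$ holds for $\hat\K$. In particular, $f(\hat\K)-f(\K^*)\le\epsilon$ if
\[
L\ge\bigg(\frac{\sqrt{\cV}+\sqrt{2\lambda u}}{\sqrt\epsilon}+5\sqrt D+5\sqrt{2u}\bigg)^2 .
\]
If $Q_t\succeq qI$ for all $t$, then on the same event $\alpha\ge4q\,\sigma^+_{\min}(\Sigma)/(9\lambda\|A\|^2)$.
\end{theorem}

\begin{proof}
We apply Lemma \ref{le:comp} to two seminorms. For $p=\|\cdot\|_\Lambda$ we have $\ell=\sqrt\lambda$ and $\E p(Z)\le\sqrt{\cV}$. For $p=\|\Delta(\cdot)\|$ we have $\ell=1$. To bound its mean, realize $Z_t=U_t^T\mathsf GE_t$ with $\mathsf G$ as in (F1). Then $\Delta(Z)=\E[\mathsf G\mid Z]$, so $\E\|\Delta(Z)\|\le2\sqrt D$ by Jensen's inequality. With probability at least $1-4e^{-u}=1-\delta$, the event $\mathcal E$ therefore occurs together with
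\[
\|\hat X\|_\Lambda\le\gamma a,\qquad\|\Delta(\hat X)\|\le2\gamma\theta,\qquad\text{where } a=(\sqrt{\cV}+\sqrt{2\lambda u})/\sqrt L .
\]
On $\mathcal E$ we also have
\begin{equation}\label{eq:Om}
(1+\theta)^{-2}\Omega_t\preceq\hat\Omega_t\preceq(1-\theta)^{-2}\Omega_t .
\end{equation}
The iterates satisfy $K_t^k-\hat K_t=(I-\hat\Omega_t/\|\hat\Omega_t\|)^k(K_t^0-\hat K_t)$. With \eqref{eq:Om}, this gives $\|X(\K_k)-\hat X\|_F\le(1+\theta)\rho_k\le\gamma\rho_k$. Hence
\[
\|X(\K_k)\|_\Lambda\le\gamma(a+\sqrt\lambda\rho_k),\qquad\|\Delta(X(\K_k))\|\le\gamma(2\theta+\rho_k).
\]
Since $1/\gamma\ge1-3\theta$, inequality \eqref{eq:sand} yields \eqref{eq:main}. The choice $\K_0=\hat\K$ gives $\rho_k=0$. The bound on $\alpha$ follows from \eqref{eq:Om}, Lemma \ref{le:struct}(c) and $\Sigma\preceq\Sigma_t\preceq\lambda\Omega_t$.
\end{proof}

When $\ker O=\{0\}$, inequality \eqref{eq:low} turns \eqref{eq:main} into a bound on $\|\K_k-\K^*\|_F^2$.

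\begin{remark}
The rate $1/\epsilon$ does not require Gaussian noise, since Theorem \ref{th:equiv} and \eqref{eq:normal} use only second moments. Suppose that $\|W-I\|\le\kappa\le1/(4\sqrt M)$. Then \eqref{eq:normal} gives $\|\hat X_t\|\le2\kappa$, so $\|\Delta(\hat X)\|^2\le\sum_t\|\hat X_t\|^2\le1/4$. By \eqref{eq:sand}, $f(\hat\K)-f(\K^*)\le16\kappa^2\cV/m$. For subgaussian noise and $L\ge D+u$, one can take $\kappa^2=O((D+u)/L)$ with probability $1-2e^{-u}$ \cite[Theorem 4.6.1]{Vershynin}.
\end{remark}

\subsection{Long horizons}

Theorem \ref{th:main} needs $L$ to be at least proportional to $M$. We now reduce this requirement to $\ln M$.

\begin{assumption}\label{as:unif}
$P_0\preceq\bar\sigma I$, and $\underline\sigma I\preceq Q_t,R_t\preceq\bar\sigma I$ for all $t$, where $0<\underline\sigma<\bar\sigma$.
\end{assumption}

From now on, $c\ge1$ and $\beta\in(0,1)$ depend only on $A,C,\underline\sigma,\bar\sigma$, and $c$ may change from line to line. The pair $(CA,A)$ is observable on $\R^N/\ker O$. By pole placement we can fix a gain $K^{\rm d}$, computed from $A$ and $C$, with $\Pi(A-K^{\rm d}CA)^N=0$. Let $\hat x_t^{\rm d}$ be the filter with the constant gain $K^{\rm d}$, and let $P_t^{\rm d}$ be the covariance of $\Pi(x_t-\hat x_t^{\rm d})$.

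\begin{lemma}\label{le:unif}
Under Assumption \ref{as:unif}, $\lambda$ and the norms of $P_i^{\rm d}$, $\Pi P_i^*\Pi$, $H_i$, $H_i^{-1}$ and $\Pi K_i^*$ are at most $c$. Moreover, $c^{-1}\Pi\preceq\Omega_t,\Sigma_t\preceq c\Pi$ for $t\in\T$, and $\|\Pi\Phi_{i,j}\|\le c\beta^{i-j}$ for all $i\ge j\ge0$.
\end{lemma}

\begin{proof}
The error $e_i=x_i-\hat x_i^{\rm d}$ obeys $e_{i+1}=(A-K^{\rm d}CA)e_i+(I-K^{\rm d}C)\omega_i-K^{\rm d}v_{i+1}$. So $\Pi e_i$ involves at most $N$ noise pairs, and involves $x_0$ only if $i<N$. By optimality of the KF, $\Pi P_i^*\Pi\preceq P_i^{\rm d}\preceq cI$. Together with \eqref{eq:ric} and \eqref{eq:Pi}, this bounds $H_i^{\pm1}$ and $\Pi K_i^*$. The matrix $\Xi_i$ is $OP_i^*O^T$ plus the covariance of a fixed linear function of $N$ noise pairs. Hence $\lambda\le c$ by Lemma \ref{le:struct}(b). The bounds on $\Omega_t$ and $\Sigma_t$ follow from $\Sigma\preceq\Sigma_t\preceq\lambda\Omega_t$ and Lemma \ref{le:struct}(c).

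Consequently $A_t^{*T}\Sigma_tA_t^*=\Sigma_{t-1}-\Sigma\preceq\beta^2\Sigma_{t-1}$ for $1\le t<M$. Iterating gives the bound on $\Pi\Phi_{i,j}$ for $1\le j\le i\le M$. Neither $\Phi_{i,j}$ nor the constants depend on $M$, so the bound holds for all $i$. The case $j=0$ adds one bounded factor $\Pi A_0^*$.
\end{proof}

\noindent\textbf{Algorithm 2.} Let $u'=\ln(4M/\delta)$ and $w=\lceil\sqrt{Lu'}\rceil$. If $M\le w$, return $\hat\K$. Otherwise split $\T$ into intervals with lengths between $w$ and $2w$, and treat each interval $\mathcal I=[a,b)$ as follows.
\begin{enumerate}
\item Set $s=\max\{a-w,0\}$ and $e=\min\{b+w,M\}$.
\item On each trajectory, form $y_{s+j}-CA^j\hat x_s^{\rm d}$ for $j=1,\dots,e-s+N$.
\item From these data compute the minimizer of Section 3.1 with horizon $e-s$. Assign its gains to the times $s,\dots,e-1$, and keep those in $\mathcal I$.
\end{enumerate}
Call the result $\K^{\rm w}$.

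\begin{theorem}\label{th:long}
Let Assumption \ref{as:unif} hold, and put $u=\ln(4/\delta)$ and $\zeta=(u'/L)^{1/4}$. If $L\ge cu'$, then with probability at least $1-\delta$,
\[
f(\K^{\rm w})-f(\K^*)\le(1+c\zeta)\frac{(\sqrt{\cV}+\sqrt{2\lambda u})^2}{L}.
\]
In particular, the excess cost is at most $c(M+u)/L$.
\end{theorem}

\begin{proof}
We may assume that $\zeta$ is below any fixed constant. The choice of $w$, together with $u'\ge1$, gives
\begin{equation}\label{eq:w}
w/L\le2\zeta^2,\qquad u'/w\le\zeta^2,\qquad\beta^w\le\beta^{\sqrt L}\le c\zeta/\sqrt L .
\end{equation}
If $M\le w$, then $\theta\le c\zeta$ and Theorem \ref{th:main} applies. Let $M>w$, and fix an interval $\mathcal I$.

By \eqref{eq:Pi}, the data in step 2 are the outputs of the same system started at time $s$ from $\Pi(x_s-\hat x_s^{\rm d})$. This initial state is centered, has covariance $P_s^{\rm d}\preceq cI$, and is independent of the later noise. So the window is an instance of our problem, and Lemmas \ref{le:comp} and \ref{le:unif} apply to it, after enlarging $c$ and $\beta$. We mark its quantities by primes and index them by the original time. In particular, its Kalman gains are $K_t'$.

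We first compare the two instances. From $P^*_{i+1}C^T=K_i^*R_{i+1}$ and its primed version, we get $P_{i+1}'-P_{i+1}^*=(I-K_i'C)(S_i'-S_i)(I-K_i^*C)^T$. Hence
\[
P_i'-P_i^*=\Phi'_{i,s}(P_s^{\rm d}-P_s^*)\Phi_{i,s}^T .
\]
For $i\ge a$, either $i-s\ge w$, or $s=0$ and $P_0^{\rm d}=\Pi P_0\Pi$. In both cases $\|\Pi(P_i'-P_i^*)\Pi\|\le c\beta^w$. By \eqref{eq:ric},
\begin{equation}\label{eq:close}
\|H_i'-H_i\|+\|\Pi(K_i'-K_i^*)\|\le c\beta^w,\qquad i\ge a .
\end{equation}
Telescoping the products gives $\|\Pi(\Phi'_{i,t+1}-\Phi_{i,t+1})\|\le c(i-t)\beta^{i-t}\beta^w$ for $i>t\ge a$. By Lemma \ref{le:struct}(a),
\[
\Omega_t=\sum_{i=t+1}^{M+N-1}(CA\Phi_{i,t+1})^TH_i^{-1}CA\Phi_{i,t+1},
\]
and $\Omega_t'$ is the primed sum up to $e+N-1$. For $t\in\mathcal I$, every omitted term has $i-t>w$. It follows that $\|\Omega_t'-\Omega_t\|\le c\beta^w$ for $t\in\mathcal I$.

Next, let $\cV_{\mathcal I}=m\sum_{t\in\mathcal I}\tr(\Sigma_t\Omega_t^+)$, so that $w/c\le\cV_{\mathcal I}\le cw$. Apply Lemma \ref{le:comp} to the window, with $u'$ in place of $u$ and with
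\[
p(X)^2=\sum_{t\in\mathcal I}\|\Sigma_t^{1/2}(G_t')^+X_t(H_t')^{-1/2}H_t^{1/2}\|_F^2 .
\]
At the error of the window's empirical minimizer, this equals $\sum_{t\in\mathcal I}\|\Sigma_t^{1/2}(K_t^{\rm w}-K_t')H_t^{1/2}\|_F^2$. We have $\ell\le c$ and
\[
\E p(Z)^2=\sum_{t\in\mathcal I}\tr(\Sigma_t(\Omega_t')^+)\tr((H_t')^{-1}H_t)\le(1+c\beta^w)\cV_{\mathcal I}.
\]
The window has horizon at most $4w$, so $\theta'\le c\zeta$ and $\gamma'\le1+c\zeta$. By \eqref{eq:w}, $\ell\sqrt{2u'}\le c\zeta\sqrt{\cV_{\mathcal I}}$. By \eqref{eq:close}, replacing $K_t'$ by $K_t^*$ changes the seminorm by at most $c\sqrt w\beta^w\le c\zeta\sqrt{\cV_{\mathcal I}/L}$. So, with probability at least $1-3e^{-u'}$,
\begin{equation}\label{eq:block}
\sum_{t\in\mathcal I}\|\Sigma_t^{1/2}(K_t^{\rm w}-K_t^*)H_t^{1/2}\|_F^2\le(1+c\zeta)\cV_{\mathcal I}/L .
\end{equation}

There are at most $M$ intervals, so \eqref{eq:block} holds for all of them with probability at least $1-\delta$. Summing gives $\|X(\K^{\rm w})\|_\Lambda^2\le(1+c\zeta)\cV/L$. Inequality \eqref{eq:block} also gives $\|\Pi(K_t^{\rm w}-K_t^*)\|\le c\sqrt{w/L}\le c\zeta$ for every $t$. By Lemmas \ref{le:struct}(a) and \ref{le:unif}, block $(i,t)$ of $\Delta(X(\K^{\rm w}))$ has norm at most $c\zeta\beta^{i-t}$ for $i>t$. Summing over the block diagonals gives $\|\Delta(X(\K^{\rm w}))\|\le c\zeta$. Now \eqref{eq:sand} proves the first claim. The second follows from $\cV\le mrM\lambda$ and $\lambda\le c$.
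\end{proof}

\section{Optimality of the sample complexity}

An estimator is any measurable function $\check\K$ of the $L$ trajectories. The excess cost is always evaluated at the instance that generates the data. Both lower bounds use the pairs $(S_t,H_t)$ as coordinates for the covariances. For fixed $P_0$, the recursion \eqref{eq:ric} is inverted by
\begin{equation}\label{eq:inv}
\begin{gathered}
Q_0=S_0-AP_0A^T,\qquad R_{t+1}=H_t-CS_tC^T,\\
Q_{t+1}=S_{t+1}-A(S_t-S_tC^TH_t^{-1}CS_t)A^T .
\end{gathered}
\end{equation}
In these coordinates, $K_t^*=S_tC^TH_t^{-1}$ depends on one pair only.

\subsection{The exact leading constant}

Equip $\mathcal H=\R^{r\times m}\times\mathbb S^m$ with the squared norm $\|X\|_F^2+\frac12\|Y\|_F^2$, and let $[\cdot]_1$ denote the first component. Define $\mathcal L_t:\mathbb S^N\times\mathbb S^m\to\mathcal H$ by
\[
\mathcal L_t(S,H)=\big(G_t(SC^T-K_t^*H)H_t^{-1/2},\ H_t^{-1/2}HH_t^{-1/2}\big),
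\]
and let $\mathcal P_t$ be the orthogonal projection onto its range. For independent standard Gaussian vectors $\mathsf z_t$ of $\mathcal H$, put
\[
\chi=\big\|([\mathcal P_t\mathsf z_t]_1)_{t\in\T}\big\|_\Lambda^2 .
\]

The minimizer $\hat\K$ does not use the symmetry of $S_t$, which carries information when $m\ge2$. One projection recovers this information. Put
\[
\hat H_t=\big((E_t+\cO_t\hat K_t)^T\hat\Gamma^{-1}(E_t+\cO_t\hat K_t)\big)^{-1}.
\]
Define $\hat G_t,\hat{\mathcal L}_t,\hat{\mathcal P}_t$ by using $\hat\Omega_t,\hat K_t,\hat H_t$ in place of $\Omega_t,K_t^*,H_t$, and set
\[
\tilde K_t=\hat K_t+\hat G_t^+[\hat{\mathcal P}_t(0,I_m)]_1\hat H_t^{-1/2}.
\]

\begin{theorem}\label{th:exact}
Let $\vartheta=(P_0,Q_0,\dots,Q_{M+N-1},R_1,\dots,R_{M+N})$ have all $Q_t,R_t\succ0$, and let $\chi$ be defined at $\vartheta$.
\begin{itemize}
\item[(a)] $\cV/m\le\E\chi\le\cV$. If $m=1$, then $\tilde\K=\hat\K$.
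\item[(b)] Along any sequence of instances $\vartheta_L\to\vartheta$, the variable $L(f(\tilde\K)-f(\K^*))$ converges in law to $\chi$.
\item[(c)] For every sequence of estimators, every neighborhood $\mathcal U$ of $\vartheta$ and every $a>0$,
\[
\liminf_{L\to\infty}\ \sup_{\vartheta'\in\mathcal U}\PP_{\vartheta'}\big(f(\check\K)-f(\K^*)>a/L\big)\ge\PP(\chi>a).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $X_t=[\mathcal P_t\mathsf z_t]_1$, and let $\xi\in\R^r$ be a unit vector. For every unit vector $b\in\R^m$, the variance of $\xi^TX_tb$ is $\|\mathcal P_t(\xi b^T,0)\|^2\le1$. By \eqref{eq:Sz}, $\mathcal L_t(S(G_t^+\xi),0)$ is a nonzero multiple of $(\xi b^T,0)$ for some unit $b$, and for that $b$ the variance is $1$. Hence $I\preceq\E X_tX_t^T\preceq mI$, which gives the bounds. If $m=1$, the same construction shows that $\mathcal L_t$ and $\hat{\mathcal L}_t$ are onto, so $[\hat{\mathcal P}_t(0,1)]_1=0$.

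(b) The kernel of $\mathcal L_t$, and that of $\hat{\mathcal L}_t$, is the fixed space $\{(S,0):\Pi SC^T=0\}$. So the projection depends continuously on $(G_t,\Pi K_t^*,H_t)$. These matrices, $U_t$ and $\Lambda_t$ are continuous in the instance, and the law of $W$ does not depend on the instance.

Put $\hat Y_t=H_t^{-1/2}\hat H_tH_t^{-1/2}-I$. By \eqref{eq:white}, $(I+\hat Y_t)^{-1}=(E_t+U_t\hat X_t)^TW^{-1}(E_t+U_t\hat X_t)$. With \eqref{eq:normal}, this gives
\[
(\hat X_t,\hat Y_t)=\big(U_t^T(W-I)E_t,\ E_t^T(W-I)E_t\big)+O_P(1/L).
\]
The entries of $\sqrt L(W-I)$ on and below the diagonal converge to independent centered Gaussians, with variance $2$ on the diagonal and $1$ below it. The leading term above uses only block column $t$, on and below the diagonal. Hence the pairs $\sqrt L(\hat X_t,\hat Y_t)$ converge jointly to the $\mathsf z_t$.

Since $S_tC^T=K_t^*H_t$, the residual $\varepsilon_t=(0,I)-\hat{\mathcal L}_t(S_t,H_t)$ satisfies
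\[
\varepsilon_t=\big(\hat G_t(\hat K_t-K_t^*)H_t\hat H_t^{-1/2},\ I-\hat H_t^{-1/2}H_t\hat H_t^{-1/2}\big)=(\hat X_t,\hat Y_t)+o_P(L^{-1/2}).
\]
Moreover, $\hat{\mathcal P}_t(0,I)=(0,I)-\varepsilon_t+\hat{\mathcal P}_t\varepsilon_t$. Therefore $X_t(\tilde\K)=[\mathcal P_t(\hat X_t,\hat Y_t)]_1+o_P(L^{-1/2})$, and \eqref{eq:sand} proves (b).

(c) We use the local asymptotic minimax theorem \cite[Theorem 8.11]{vdV} in the following form. Let a model $\PP_h$ be differentiable in quadratic mean at $h=0$ with identity Fisher information, and let $\psi(h)$ be differentiable at $0$ with derivative $\dot\psi$. Then for any estimators $\check\psi_L$, any norm $|\cdot|$ and any $a'>0$,
\[
\sup_{\mathcal J\text{ finite}}\liminf_{L\to\infty}\max_{h\in\mathcal J}\PP_{h/\sqrt L}\big(L|\check\psi_L-\psi(h/\sqrt L)|^2>a'\big)\ge\PP(|\dot\psi\,\mathsf z|^2>a'),
\]
where $\mathsf z$ is standard Gaussian.

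Let $h=(h_t)_{t\in\T}$, with $h_t=(X_t,Y_t)$ in the range of $\mathcal L_t$. Replace $(S_t,H_t)$ by $(S_t,H_t)+\mathcal L_t^+h_t$ for $t\in\T$, and keep the later pairs. For small $h$, formula \eqref{eq:inv} gives an instance $\vartheta(h)\in\mathcal U$ that depends smoothly on $h$. Let $\K^*(h)$ be its Kalman gain and $\psi(h)=X(\K^*(h))$, with the map $X(\cdot)$ taken at $\vartheta$. Differentiating $K_t^*=S_tC^TH_t^{-1}$ gives $\dot\psi h=(X_t)_{t\in\T}=:X$. By \eqref{eq:white}, the derivative $\dot\Gamma$ of $\Gamma=T\mathbf HT^T$ in the direction $h$ satisfies
\[
F^{-1}\dot\Gamma F^{-T}=\Delta(X)+\Delta(X)^T+\sum_{t\in\T}E_tY_tE_t^T .
\]
A smooth family of nondegenerate centered Gaussians is differentiable in quadratic mean. Its Fisher information is the quadratic form $\frac12\|F^{-1}\dot\Gamma F^{-T}\|_F^2$, which here equals $\sum_t\|h_t\|^2$. So the theorem applies to $\check\psi_L=X(\check\K)$ and the norm $\|\cdot\|_\Lambda$, with right side $\PP(\chi>a')$.

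Fix $h$ and $a'>a$. Suppose that a gain $\K$ has excess cost at most $a/L$ at $\vartheta(h/\sqrt L)$. By \eqref{eq:low}, $\Pi(K_t-K_t^*(h/\sqrt L))=O(L^{-1/2})$. By \eqref{eq:sand} at that instance and the continuity of $\Sigma_t$ and $H_t$,
\[
L\|X(\K)-\psi(h/\sqrt L)\|_\Lambda^2\le a+o(1)<a'
\]
for large $L$, uniformly over such $\K$. This proves (c) with $\PP(\chi>a')$ on the right. Now let $a'\downarrow a$.
\end{proof}

The distribution function of $\chi$ is continuous and strictly increasing on $[0,\infty)$. Let $q_\delta$ be its $(1-\delta)$-quantile, and fix $\kappa\in(0,1)$. For small $\epsilon$, part (b) shows that $(1+\kappa)q_\delta/\epsilon$ trajectories give accuracy $\epsilon$ with probability $1-\delta$ throughout a neighborhood of $\vartheta$. By part (c), no estimator does this with $(1-\kappa)q_\delta/\epsilon$ trajectories.

\subsection{A lower bound for all horizons}

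\begin{theorem}\label{th:minimax}
Let $M\ge1$, $\delta\le1/8$ and $L\ge\ln(1/\delta)$. For every estimator there is an instance satisfying Assumption \ref{as:unif} at which
\[
\PP\Big(f(\check\K)-f(\K^*)\ge\frac{M+\ln(1/\delta)}{cL}\Big)\ge\delta .
\]
\end{theorem}

\begin{proof}
Start from $P_0=0$, $Q_t=\sigma I$ and $R_t=\sigma I$, where $\sigma=(\underline\sigma+\bar\sigma)/2$. Let $S_t,H_t,K_t^*$ refer to this instance. Fix $z\notin\ker O$ and put $S'=S(z)$. For $b\in\{0,1\}^{\T}$, extended by zeros, insert the pairs $(S_t+\tau b_tS',H_t)$ into \eqref{eq:inv}. This gives $R_{t+1}^b=\sigma I-\tau b_tCS'C^T$ and the process noise matrices $\sigma I+\Theta_t^b$, where
\[
\Theta_t^b=\tau b_tS'-\tau b_{t-1}A\big(S'-K_{t-1}^*CS'-S'C^TK_{t-1}^{*T}-\tau S'C^TH_{t-1}^{-1}CS'\big)A^T .
\]

Let $\Pi_0$ be the orthogonal projection whose kernel is the unobservable subspace of $(C,A)$. We use $Q_t^b=\sigma I+\Pi_0\Theta_t^b\Pi_0$. Since $C=C\Pi_0$ and $\Pi_0A=\Pi_0A\Pi_0$, the recursion \eqref{eq:ric} for $\Pi_0S_t\Pi_0$, $H_t$ and $\Pi_0K_t^*$ involves $Q_t$ only through $\Pi_0Q_t\Pi_0$. Hence instance $b$ has the innovation covariances $H_t$, and its Kalman gains $K_t^b$ satisfy
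\begin{equation}\label{eq:cube}
OK_t^bH_t^{1/2}=OK_t^*H_t^{1/2}+\tau b_t\,Oz\,c_z^TH_t^{-1/2}.
\end{equation}

As $A$ maps $\ker O$ into $\ker\Pi_0$, we have $\Pi_0AK_t^*=\Pi_0A\Pi K_t^*$, which is bounded by Lemma \ref{le:unif}. So for $\tau\le1$ all noise covariances are within $c\tau$ of $\sigma I$. Flipping $b_t$ changes only $Q_t^b$, $Q_{t+1}^b$ and $R_{t+1}^b$, and the outputs are functions of the noise. There is therefore a constant $c_0$ such that, for $\tau^2\le1/c_0$, all instances satisfy Assumption \ref{as:unif}, and the Kullback--Leibler divergence between the data laws of two neighbors is at most $c_0L\tau^2$.

Given $\check\K$, let $\check b_t$ be the value of $b_t$ for which \eqref{eq:cube} is nearest to $O\check K_tH_t^{1/2}$ in Frobenius norm. The two candidates are at least $\tau/c$ apart. By \eqref{eq:low}, the excess cost at instance $b$ is at least $\tau^2n_{\rm err}/c$, where $n_{\rm err}=\#\{t:\check b_t\ne b_t\}$.

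First take $\tau^2=1/(2c_0L)$. By Pinsker's inequality, neighbors have total variation distance at most $1/2$. For uniformly random $b$, each bit is then wrong with probability at least $1/4$. Since $\E n_{\rm err}\ge M/4$ and $n_{\rm err}\le M$, we get $\PP(n_{\rm err}\ge M/8)\ge1/7$ for some $b$.

Next take $\tau^2=\ln(1/\delta)/(3c_0L)$ and any two neighbors. A test between two laws with divergence at most $d$ errs under one of them with probability at least $e^{-d}/4$ \cite[Theorem 2.2]{Tsybakov}. So $\PP(n_{\rm err}\ge1)\ge\delta^{1/3}/4\ge\delta$ for some $b$. The larger of the two resulting bounds proves the theorem.
\end{proof}

\section{Discussions}

Compared with \cite[Theorem 4]{LN}, the sample complexity falls from $\epsilon^{-2}$ to $\epsilon^{-1}$, and the assumptions of observability, invertibility of $A$ and positivity of $Q_t$ are removed. Under Assumption \ref{as:unif}, the contraction rate in Theorem \ref{th:main} is bounded below independently of $M$. By Theorem \ref{th:long}, an average excess cost $\epsilon$ per time step then needs $O(\epsilon^{-1}+\ln M)$ trajectories at fixed confidence.

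For the steady-state gain, \cite{Talebi} already uses batches of size $\epsilon^{-1}$ up to logarithms. That result concerns one constant gain, bounded noise and a stabilizing initialization. It does not cover time-varying covariances, and it does not identify the optimal constant.

Several ingredients are classical. The factorization \eqref{eq:T} is the innovations representation \cite{Kailath}. The gain $\hat\K$ also minimizes $\tr(\hat\Gamma^{-1}T(\K)\mathbf HT(\K)^T)$, so it is a dual maximum likelihood estimator in the sense of \cite{Kauermann,STZ}. For linear covariance models of fixed dimension, such estimators and generalized least squares are known to be asymptotically efficient \cite{STZ,Anderson}. Theorem \ref{th:exact} carries this principle over to the Kalman gain. Extreme Wishart eigenvalues were used to study the likelihood of those models in \cite{ZUR}. Finite-sample bounds that match the asymptotic error up to constant factors were obtained for least squares system identification in \cite{ZhouTu}. What we add is the two-sided bound \eqref{eq:sand} and the joint comparison of all $M$ gain errors in Lemma \ref{le:comp}. They lead to a sample threshold that does not depend on conditioning, and to the same leading constant on long horizons.

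The results have three limits. The exact optimality in Theorem \ref{th:exact} is asymptotic in $L$ for fixed $M$. For $m\ge2$, the finite-sample constant $\cV$ is only shown to be within a factor $m$ of the optimal mean $\E\chi$. The bounds of Theorems \ref{th:long} and \ref{th:minimax} match up to factors depending on $A,C,\underline\sigma,\bar\sigma$.

\section{Example}

We compare the two empirical costs in a case that can be solved in closed form. Let $N=m=1$, $A=C=1$, $M=2$, $P_0=0$, $Q_t=1$, $R_1=R_3=1$ and $R_2=R$. Then
\[
H_1=R+\tfrac32,\qquad a:=1-K_1^*=R/H_1,\qquad H_2=2+\tfrac32a,
\]
and Lemma \ref{le:struct}(a) gives
\[
\E\chi=\cV=\frac{1+a^2}{1/H_1+a^2/H_2}+H_2 .
\]

The method of \cite{LN} descends the sample mean of $(y_2-\hat x_1)^2+(y_3-\hat x_2)^2$. At $\K^*$, this loss has gradient $-2\big((\nu_1+a\nu_2)\nu_0,\ \nu_1\nu_2\big)$ and expected Hessian $2\,\mathrm{diag}((1+a^2)H_0,H_1)$. Take any consistent sequence of stationary points of the sample mean. By Taylor expansion and the central limit theorem, $L$ times its excess cost converges in law to a Gaussian quadratic form with mean
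\[
\cV_{\rm pred}=\frac{H_1+a^2H_2}{1+a^2}+H_2 .
\]
Thus $\cV$ contains a weighted harmonic mean of $H_1$ and $H_2$, and $\cV_{\rm pred}$ contains the corresponding arithmetic mean. The formulas give the following values.
\begin{center}
\begin{tabular}{c|cccc}
$R$&$1$&$10$&$100$&$\to\infty$\\\hline
$\cV$&$5.11$&$8.87$&$10.30$&$10.5$\\
$\cV_{\rm pred}$&$5.11$&$11.28$&$56.70$&$\infty$
\end{tabular}
\end{center}
One unreliable measurement makes the ratio unbounded. A sharper analysis of the prediction-error minimizer therefore could not give the optimal constant.

\section{Conclusion}

The inverse of the filter is affine in the gains, and this turns the finite-horizon KF problem into a convex one. We used this to obtain a linearly convergent method for every pair $(C,A)$, the exact leading constant of the sample complexity, and the minimax rate on long horizons. It remains open whether a sample threshold logarithmic in $M$ is possible without the lower bounds in Assumption \ref{as:unif}.

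\begin{thebibliography}{99}
\bibitem{Mehra} R. K. Mehra. Approaches to adaptive filtering. \emph{IEEE Trans. Automat. Control}, 17, 1972.
\bibitem{Odelson} B. J. Odelson, M. R. Rajamani and J. B. Rawlings. A new autocovariance least-squares method for estimating noise covariances. \emph{Automatica}, 42, 2006.
\bibitem{Fazel} M. Fazel, R. Ge, S. Kakade and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. \emph{ICML}, 2018.
\bibitem{Hambly} B. Hambly, R. Xu and H. Yang. Policy gradient methods for the noisy linear quadratic regulator over a finite horizon. \emph{SIAM J. Control Optim.}, 59, 2021.
\bibitem{Zhang} X. Zhang, B. Hu and T. Ba\c{s}ar. Learning the Kalman filter with fine-grained sample complexity. arXiv:2301.12624.
\bibitem{Talebi} S. Talebi, A. Taghvaei and M. Mesbahi. Data-driven optimal filtering for linear systems with unknown noise covariances. arXiv:2305.17836.
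\bibitem{Belabbas} M. A. Belabbas and A. Olshevsky. Interpretable gradient descent for the Kalman gain. arXiv:2507.14354.
\bibitem{Simpson} L. Simpson and M. Diehl. Identification of a Kalman filter: consistency of local solutions. arXiv:2601.04198.
\bibitem{Ye} L. Ye, A. Zhang, M. Chi, B. Du and J. Hu. Online learning of Kalman filtering: from output to state estimation. arXiv:2603.27159.
\bibitem{LN} H. Li and Y.-H. Ni. Policy optimization of finite-horizon Kalman filter with unknown noise covariance. arXiv:2310.15467.
\bibitem{Kailath} T. Kailath, A. H. Sayed and B. Hassibi. \emph{Linear Estimation}. Prentice Hall, 2000.
\bibitem{Kong} H. Kong, S. Sukkarieh, T. J. Arnold, T. Chen, B. Mu and W. X. Zheng. Identifiability analysis of noise covariances for LTI stochastic systems with unknown inputs. arXiv:2209.07104.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol. I, 2001.
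\bibitem{Muirhead} R. J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{EL} R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. In \emph{Geometric Aspects of Functional Analysis}, Springer, 2014.
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Kauermann} G. Kauermann. On a dualization of graphical Gaussian models. \emph{Scand. J. Statist.}, 23, 1996.
\bibitem{STZ} B. Sturmfels, S. Timme and P. Zwiernik. Estimating linear covariance models with numerical nonlinear algebra. \emph{Algebraic Statistics}, 11, 2020.
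\bibitem{Anderson} T. W. Anderson. Asymptotically efficient estimation of covariance matrices with linear structure. \emph{Ann. Statist.}, 1, 1973.
\bibitem{ZUR} P. Zwiernik, C. Uhler and D. Richards. Maximum likelihood estimation for linear Gaussian covariance models. \emph{J. R. Stat. Soc. B}, 79, 2017.
\bibitem{ZhouTu} Y. Zhou and S. Tu. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270.
\end{thebibliography}

\end{document}
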